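# The leading error of the random link approximation to the Euclidean traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the constant $\beta_E(d)$, which governs the optimal tour length through many uniformly random cities in $d$ dimensions, with its random link counterpart $\beta_{RL}(d)$. Percus and coauthors conjectured that their relative difference is $O(1/d^2)$. We prove that as $d\to\infty$, the number of cities having been sent to infinity first,
$$\beta_E(d)/\beta_{RL}(d)=1-(\lambda+o(1))\,d^{-3/2}(3/4)^{d/2},$$
with an explicit constant $\lambda=0.404\ldots$ The correction comes from triangles of short links.

## 1. Introduction

Scatter $N$ cities independently and uniformly in the $d$-dimensional unit cube, and let $L_E$ be the length of the shortest closed tour through them. Beardwood, Halton & Hammersley (1959) showed that $L_E/N^{1-1/d}$ converges to a constant $\beta_E(d)$. Its exact value is unknown for every $d\ge2$.

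The problem becomes more tractable if the distances are made independent, with $P(l>r)=\exp(-\omega_dr^d)$, where $\omega_d$ is the volume of the unit ball. For this *random link* model, the cavity method of Mézard & Parisi (1986) and Krauth & Mézard (1989) gives the corresponding constant $\beta_{RL}(d)$ through an integral equation. Wästlund (2009, 2010), building on Frieze (2004), put that solution on a rigorous footing.

How close are the two constants? Percus (1997, Chapter II), presenting joint work (Percus & Martin 1996; Cerf *et al.* 1997), conjectured that the relative error is $O(1/d^2)$, and hence that
$$\beta_E(d)=\sqrt{\frac d{2\pi e}}\,(\pi d)^{1/2d}\left[1+\frac{2-\ln2-2\gamma}{d}+O\!\left(\frac1{d^2}\right)\right],\tag{1}$$
where $\gamma$ is Euler's constant. The leading order was proved by Rhee (1992), and we know of no published proof of the $1/d$ term. For the minimum spanning tree, the analogous term can be extracted from Penrose (1996); see Vecer (2026).

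The closest work on the size of the error concerns minimum matching and is not rigorous. Mézard & Parisi (1988) computed a correction due to triangles by the replica method, and Lucibello, Parisi & Sicuro (2017) added longer polygons. Houdayer, Boutet de Monvel & Martin (1998) noted that such corrections are exponentially small in $d$, but argued that the true error is a power of $1/d$. For tours, we show that the triangles give the true error, and we evaluate it.

**Theorem.** *As $d\to\infty$,*
$$\frac{\beta_E(d)}{\beta_{RL}(d)}=1-\frac{\lambda+o(1)}{d^{3/2}}\left(\frac34\right)^{d/2},\qquad \lambda=\frac{321\,\Gamma(10/3)^3}{3920\sqrt{6\pi}}=0.404\ldots\tag{2}$$
*In particular, $\beta_E(d)<\beta_{RL}(d)$ for all sufficiently large $d$, and (1) holds.*

The factor $(3/4)^{d/2}$ is roughly the probability that two neighbors of a city are neighbors of each other. The difficulty is to show that long-range effects in the optimum contribute less than this. We give the cities a small density $\delta$ of loose ends, which limits the total influence of any city to $O(1/\delta)$. Geometry turns this into errors of order $\delta^{-2/3}(3/4)^{d/2}$. Since $\delta^{-2/3}$ is integrable at zero, the loose ends can later be removed.

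Three ideas are borrowed. The passage between the two models is an interpolation in the manner of Guerra (2001) and Franz & Leone (2003). The Poisson approximations follow Chen (1975) and Barbour & Brown (1992). The bound on influences rests on an exchange theorem of Kobayashi (2014).

Section 2 recalls the cavity solution, and Section 3 sets up the interpolating models. Section 4 shows that their cavity fields are self-averaging, and Section 5 isolates the triangles. Sections 6 and 7 complete the proof. Two calculations are left to appendices.

Throughout, $d$ is large, $C$ denotes an absolute constant, and
$$\varepsilon=(3/4)^{d/2},\qquad \kappa=e^{-\sqrt d},\qquad \theta_0=2\ln d .$$
We write $X\lesssim Y$ for $X\le d^CY$. A quantity is *exponentially small* if it is at most $e^{-d/C}$. It is *negligible* if it is $O(d^{-m}\varepsilon)$ for every fixed $m$, and $X\approx Y$ means that $X-Y$ is negligible.

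## 2. Background: the cavity solution

Choose units in which a ball of radius one contains one city on average. The tour length per city then tends to $\omega_d^{1/d}\beta_E$ or $\omega_d^{1/d}\beta_{RL}$. Much as in the renormalized model of Percus (1997, Chapter III), give a link of length $l$ the *cost* $c=d(l-1)$. A city has on average $V(c)=(1+c/d)_+^d$ links of cost below $c$. Put $\rho=V'$ and
$$g(H)=(1+H)e^{-H},\qquad G(H)=2-(2+H)e^{-H},\qquad U(t)=(t+2d)_+ .$$
Thus $G'=g$. For a Poisson variable $X$ of mean $H$, we have $g(H)=P(X\le1)$ and $G(H)=E\min(X,2)$.

Given a penalty $\theta>0$, define the symmetric operator $Rp(t)=\int_{-\infty}^\theta\rho(t+t')p(t')\,dt'$. The cavity equation on $(-\infty,\theta]$, with a source of strength $\delta$, is
$$H_*=\delta U+Rg_*,\qquad g_*=g(H_*),\tag{3}$$
and the associated energy is
$$\mathcal B(\theta,\delta)=2\theta-\int_{-\infty}^\theta G(H_*)\,dt+\frac12\int_{-\infty}^\theta g_*\,Rg_*\,dt.\tag{4}$$

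We use the following results of Wästlund (2009, Section 3), restated in these units. In the random link model, choose a set of links of degree at most two, paying their costs and a penalty $\theta$ for each missing unit of degree. As $N\to\infty$, a link of cost $c$ belongs to the optimum with limiting probability $P(f+f'>c)$. Here $f,f'\le\theta$ are independent, and $P(f\ge t)=g_*(t)$ for a solution of (3) with $\delta=0$. As $\theta\to\infty$, the limiting length per city of this optimum tends to $\omega_d^{1/d}\beta_{RL}(d)$.

From now on $\theta\in\{\theta_0,\theta_0+1\}$, and integrals over levels $t$ run over $I=[-2d,\theta]$. The following is proved in Appendix A.

**Lemma 1.** *Let $0\le\delta\le\kappa$.*

*(a) Equation (3) has a unique nonnegative solution. It satisfies $H_*(t)\ge e^t/3$ on $[0,\theta]$, and $H_*(t)=\sqrt2e^t+\delta U(t)+O((1+t^2)e^t/d)$.*

*(b) If $H\ge0$ and $H-H_*=sR(g(H)-g_*)+\zeta$ on $I$, with $0\le s\le1$, then $\sup|H-H_*|\lesssim\sup|\zeta|$.*

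*(c) We have $\partial_\delta\mathcal B=-\int Ug_*$. Moreover $\mathcal B(\theta,0)=2-\ln2-2\gamma+O(1/d)$, and $\omega_d^{1/d}\beta_{RL}(d)\approx1+\mathcal B(\theta,0)/d$.*

## 3. Preliminaries

### 3.1 The interpolating models

Normalize volume so that the unit ball has volume one, and work on a cubic torus of volume $n$. All estimates are uniform in $n\ge n_0(d)$. Fix $0<s\le1$ and $2^{-d}\le\delta\le\kappa$.

The cities form a Poisson process $\mathcal P$ of intensity $s$. Each city independently carries *stubs*, which are links with no other endpoint. Their costs form a Poisson process on $I$, the mean number below $t$ being
$$S(t)=\delta U(t)+(1-s)Rg_*(t).$$
The second term stands in for the missing fraction $1-s$ of the cities.

Two points are *adjacent*, $x\sim y$, if $c(x,y)=d(|x-y|-1)\le2\theta$. Adjacent cities may be linked. Every city has a *demand*, equal to two unless stated otherwise. A *cover* is a set of links and stubs that contains no triangle and meets each city at most as often as its demand. Its cost includes a penalty $\theta$ for each unmet unit of demand. A city of demand zero is in effect absent.

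Let $F$ be the least cost of a cover. Distinct covers almost surely have distinct costs. Indeed, stub costs have densities, and a nontrivial signed sum of distances from one point to distinct others is a nonconstant analytic function away from those points.

The *cavity field* $f(v)$ is the decrease in $F$ when the demand of $v$ is lowered to one. An extra stub of cost $a$ at $v$ is used exactly when $a<f(v)$, and it lowers $F$ by $(f(v)-a)_+$. A link at $v$ can always be replaced by a penalty at its other end, so
$$\min(-d-\theta,\ \text{cost of the cheapest stub at }v)\le f(v)\le\theta.\tag{5}$$
In particular $f(v)\in I$. The *influence* $J(u,v)$ is the oscillation of $f(v)$ as the demand of $u$ ranges over $0,1,2$.

We write $\mathcal P+v$ for the configuration with an added city $v$, which has its own independent stubs. When $f$ or $J$ is evaluated at points outside $\mathcal P$, those points are understood to have been added. We use three standard facts about Poisson processes (Last & Penrose 2017):

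- Mecke's formula: $E\sum_{v\in\mathcal P}\Psi(v,\mathcal P)=s\int E\Psi(v,\mathcal P+v)\,dv$, and likewise for stubs.
- The Poincaré inequality: $\operatorname{Var}\Psi\le s\int E[\Psi(\mathcal P+v)-\Psi(\mathcal P)]^2dv$.
- The derivative of an expectation with respect to an intensity is the integrated expected effect of adding one point.

Finally, put
$$\chi=\frac1{s\delta},\qquad\bar\varepsilon=\varepsilon\chi^{2/3}.$$
We call the model *damped* if $\chi\le\kappa^{-4}$.

### 3.2 Overlaps of balls

Let $D_x$ be the ball of points adjacent to $x$. It has radius $r=1+2\theta/d$ and volume $W\le e^2d^4$. Let $K$ be the indicator of $D_0$, and $K_k$ its $k$-fold convolution.

**Lemma 2.** *(a) For fixed $k$, $K_k\lesssim(e/k)^{d/2}$, with the power of $d$ depending on $k$. In particular $K_k$ is negligible for fixed $k\ge4$.*

*(b) $K_2(x)$ is exponentially small for $|x|\ge1/2$. For every $q\ge0$,*
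$$\|K_2*q\|_\infty\lesssim\varepsilon\,\|q\|_\infty^{1/3}\|q\|_1^{2/3}.$$

*(c) Let $2\le m\le6$. Suppose that $\Psi(v_1,\dots,v_m)$ is translation invariant, $0\le\Psi\lesssim1$, and $\int\Psi\,dv_m\le e^{o(d)}$. Then the integral of $\Psi$ over any product $D_{x_1}\times\dots\times D_{x_m}$ is exponentially small.*

*Proof.* (a) We have $K(x)\le\exp[\frac d2(1-|x|^2/r^2)]$. By Stirling's formula, the integral of the right side is asymptotic to $W\sqrt{\pi d}$. So, up to a power of $d$, $K$ is bounded by a Gaussian probability density whose maximum is at most $e^{d/2}$. Convolving gives (a).

(b) The lens $D_0\cap D_x$ lies in a ball of radius $(r^2-|x|^2/4)^{1/2}$, which gives the first claim. Since $(1-w/4)w^{1/3}\le3/4$ for $w\ge0$, it also gives $K_2(x)\lesssim\varepsilon|x|^{-d/3}$. Given the two norms of $q$, the integral $\int|x|^{-d/3}q$ is largest when $q$ is constant on a centered ball. The integral of $|x|^{-d/3}$ over such a ball of volume $w$ is $\frac32w^{2/3}$.

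(c) By the Gaussian bound, we may take the displacements $v_i-x_i$ to be independent Gaussians. Subtract from all of them the average of the first $m-1$. The last displacement is then independent of the others, and its variance has been multiplied by $\nu=m/(m-1)$. Its density is at most $\nu^{-d/2}\exp[\frac d2(1-|x|^2/\nu r^2)]$. Outside an event of exponentially small probability, this is at most $\nu^{-d/4}$. Now integrate over $v_m$. Only displacements of length at most $2r$ matter, so periodicity plays no role. ∎

### 3.3 The influence of one city

**Lemma 3.** *Let $u$ be an added city.*

*(a) $E\sum_{v\in\mathcal P}J(u,v)\le2/\delta$; equivalently, $\int EJ(u,v)\,dv\le2\chi$. This remains true in the presence of finitely many other added cities with arbitrary demands.*

*(b) Let $\psi(v)$ be the absolute change in $f(v)$ caused by adding $u$. For $0<\tau\le1$, the number $M_\tau$ of cities with $\psi(v)>\tau$ satisfies $EM_\tau^2\le C/(\delta\tau)^2$.*

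*Proof.* Let $\phi(b)$ be the least cost of a triangle-free set of links with degree sequence $b$, whose entries lie in $\{0,1,2\}$. Kobayashi (2014) proved that on any finite simple weighted graph, $\phi$ is M-convex on a constant-parity jump system. We need the following case of that property. If $\phi(b)$ and $\phi(b')$ are finite and $b'_u=b_u+1$, then there is a city $w\ne u$ with $b'_w\ne b_w$ such that
$$\phi(b+\mathbf m)+\phi(b'-\mathbf m)\le\phi(b)+\phi(b'),\qquad \mathbf m=\mathbf 1_u+\operatorname{sign}(b'_w-b_w)\mathbf 1_w.\tag{6}$$

The cost of completing a city's demand with stubs and penalties is convex in its degree. So (6) persists when these costs are added to $\phi$ for all cities other than $u$. Let $b^j$ minimize the resulting function subject to $b_u=j$, when this is feasible. By (6) and uniqueness, $b^{j+1}=b^j+\mathbf m$ for some such $\mathbf m$.

Whatever the demand of $u$, the optimal cover has one of the degree sequences $b^0,b^1,b^2$. Call a stub at another city *sensitive* if its use depends on the demand of $u$. We have shown that at most two stubs are sensitive.

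(a) An extra stub at $v$ is sensitive for an interval of costs of length $J(u,v)$ inside $I$. The stub intensity is at least $\delta$ on $I$, so Mecke's formula gives (a).

(b) Take two stubs, of costs $a,a'$, at distinct cities $v,v'$. Call the pair *detected* if the first is sensitive, and the second is sensitive once the first is removed and $v$ is given one of the demands $1,2$. Any configuration has at most eight detected pairs.

Suppose that $\psi(v),\psi(v')>\tau$, and add two such stubs. Let $\Delta_j(a')$ be the cost of adding $u$ when the first stub is absent and $v$ has demand $j$. The first stub is sensitive for a range of $a$ of length at least $|\Delta_2-\Delta_1|(a')$. At $a'=\theta$ this quantity equals $\psi(v)$.

Each $\Delta_j$ has slope $\pm1$ on an interval $I_j$ on which the second stub is sensitive, and slope zero elsewhere. Also $|I_2|=\psi(v')$. Hence $|\Delta_2-\Delta_1|\ge\tau/2$ on the uppermost part of $I_1\cup I_2$ of measure $\tau/4$. The pair is therefore detected for a set of $(a,a')$ of area at least $\tau^2/8$. Mecke's formula gives $EM_\tau(M_\tau-1)\le64/(\delta\tau)^2$, and (a) gives $EM_\tau\le2/(\delta\tau)$. ∎

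## 4. Self-averaging of the cavity fields

A city $v\in\mathcal P$ makes to a point $x$ the *offer* $c(x,v)-f(v)$. Offers above $\theta$ are discarded, so only cities in $D_x$ matter. Let $N(x,t)$ count the offers below $t$.

Now add a city at $x$, and let $\Delta_x=F(\mathcal P+x)-F(\mathcal P)$. Let $A_x\le B_x$ be the two smallest among its offers, its stub costs and two copies of $\theta$. With demand one, the new city costs exactly $A_x$. Linking it to two nonadjacent cities $v,v'$ costs the sum of their offers, up to $J(v,v')$. Writing $\hat J=J+6d\,\mathbf 1[v\sim v']$, we obtain
$$|\Delta_x-A_x-B_x|=|f(x)-B_x|\le\sum_{v\ne v'\in\mathcal P\cap D_x}\hat J(v,v').\tag{7}$$
By Lemmas 2(b) and 3(a), for all $x,y$,
$$\int_{D_x}\int_{D_y}E\hat J(v,v')\,dv\,dv'\lesssim\bar\varepsilon.\tag{8}$$

Let $\xi_y$ indicate that an added city $y$ makes an offer below $t$ to $x$, and put
$$\Lambda(x,t)=s\int E[\xi_y\mid\mathcal P]\,dy,\qquad H=S+\Lambda .$$
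We compare $N$ with a Poisson variable of mean $\Lambda$. For a bounded function $h$ on the nonnegative integers, let $\nabla h(j)=h(j+1)-h(j)$ and
$$h_\alpha(N,\Lambda)=E\,h\big(\mathrm{Bin}(N,\alpha)+\mathrm{Poi}(S+(1-\alpha)\Lambda)\big),$$
with independent summands. Then $\partial_\alpha h_\alpha=N(\nabla h)_\alpha(N-1,\Lambda)-\Lambda(\nabla h)_\alpha(N,\Lambda)$. For any bounded function $Z$ of $\mathcal P$, Mecke's formula gives
$$E[Z(h_1-h_0)]=s\int_0^1\!d\alpha\int\!dy\;E\,\xi_y\big[Z^y(\nabla h)_\alpha(N^y,\Lambda^y)-Z(\nabla h)_\alpha(N,\Lambda)\big].\tag{9}$$
A superscript $y$ denotes evaluation in $\mathcal P+y$, except that $N^y$ omits the offer of $y$ itself.

For a stationary field $Z(x,t)$, write $|Z(x)|_1=\int|Z(x,t)|\,dt$ and $\|Z\|^2=E\int Z(x,t)^2dt$. Let $\bar p(t)=P(f(y)>t)$ for an added city $y$. Null sets of levels will be ignored.

**Proposition 4.** *We have $\|H-H_*\|^2\lesssim\bar\varepsilon$ and $\int|\bar p-g_*|\lesssim\bar\varepsilon$. In a damped model, $\|H-H_*\|^2$ is negligible.*

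*Proof.* For a field $p$, extended by zero above level $\theta$, put
$$\mathcal Lp(x,t)=S(t)+s\int p(y,c(x,y)-t)\,dy .$$
Then
$$|\mathcal Lp-\mathcal Lp'|_1\le K*|p-p'|_1,\qquad\|\mathcal Lp-\mathcal Lp'\|\le W\|p-p'\|.\tag{10}$$
We have $H=\mathcal Lp$ for $p(y,t)=P(f(y)>t\mid\mathcal P)$. Define also
$$p^0(y,t)=P(B_y>t\mid\mathcal P),\qquad H^0=\mathcal Lp^0,\qquad \mathcal TH=\mathcal Lg(H).$$
All these fields are $\lesssim1$.

*Step 1: $H$ nearly solves $H=\mathcal TH$.* Let $Z$ be either $H-H^0$ or $H^0-\mathcal TH$.

Add a city $v$ to $\mathcal P$, or to $\mathcal P+v'$. This changes $f(y)$ by at most $J(v,y)$. It changes $B_y$ by at most $3d$ if $y$ is adjacent to $v$ or $v'$, and otherwise by at most $\max_{w\in\mathcal P\cap D_y}J(v,w)$. By (10) and Lemma 3(a), there is a function $q\ge0$ with
$$E|Z^v(x)-Z(x)|_1\le(K*q)(x-v),\qquad q\lesssim1,\qquad\int q\lesssim\chi.\tag{11}$$

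Expanding one factor of $Z^2$ gives
$$\|Z\|^2=s\int_{D_x}dy\int dt\;E\big[Z(x,t)\,\Pi(y,c(x,y)-t)\big],$$
where $\Pi$ is $p-p^0$ or $p^0-g(H)$. In the first case, apply (7) at $y$. In the second, apply (9) at $y$ with weight $Z(x,t)$ and $h=\mathbf 1_{\{0,1\}}$, so that $h_1-h_0=\Pi$. The bracket in (9) is then bounded by
$$|Z^v-Z|+2|Z|\big(|N^v-N|+|\Lambda^v-\Lambda|\big).$$

In both cases, a pair $v,v'\in D_y$ accounts for a set of levels of measure at most $\hat J(v,v')$. The integral of $|Z|$ over such a set is $\lesssim\min(|Z|_1,\hat J)$. By Mecke's formula and translation invariance,
$$\|Z\|^2\lesssim(K_3*q)(0)+\iiint_{D_y^3}E\min\big(|\tilde Z(x)|_1,\hat J(v,v')\big)\,dx\,dv\,dv'.$$
Here $|\tilde Z|_1$ is the largest of the values of $|Z|_1$ in $\mathcal P$, $\mathcal P+v'$ and $\mathcal P+v+v'$.

For fixed $v,v'$, (11) and Lemma 2(b) give $\int_{D_y}E|\tilde Z(x)|_1dx\lesssim\|Z\|+\bar\varepsilon$. A second use of Lemma 2(b) yields
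$$\|Z\|^2\lesssim(K_3*q)(0)+\bar\varepsilon\,\min(1,\|Z\|+\bar\varepsilon)^{1/3}.\tag{12}$$
The first term is $\lesssim\bar\varepsilon$, so $\|Z\|^2\lesssim\bar\varepsilon$.

In a damped model, feeding this bound back into (12) makes the second term negligible. The first is then negligible too, since it is at most $\|K_2\|_2\|K*q\|_2\lesssim(K_4(0)\chi\bar\varepsilon)^{1/2}$.

*Step 2: $H$ is close to its mean $\bar H$.* Fix a large absolute constant $k$, and let $Y=\mathcal T^kH^0$. By (10) and Step 1, $\|H-Y\|^2$ is $\lesssim\bar\varepsilon$, and it is negligible in a damped model.

Add a city at the origin, and let $\psi$ be as in Lemma 3(b). The change in $p^0(y)$, in the norm $|\cdot|_1$, is at most
$$Q(y)=\max_{v\in\mathcal P\cap D_y,\ \psi(v)\le\tau}\psi(v)\;+\;3d\sum_{v=0\text{ or }\psi(v)>\tau}K(y-v).$$
The first term is at most $\tau$, and its expected integral is at most $2W/\delta$. For any interval $I'\subset I$, the Poincaré inequality, translation invariance and (10) give
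$$\operatorname{Var}\int_{I'}Y(x,t)\,dt\le E\|K_{k+1}*Q\|_2^2\lesssim\frac\tau\delta+K_{2k+4}(0)\,E(1+M_\tau)^2 .$$
Take $\tau=e^{-10d}$. Since $\delta\ge2^{-d}$, Lemmas 2(a) and 3(b) make the right side at most $e^{-8d}$ if $k$ is large enough.

The function $Y(x,\cdot)$ is nondecreasing and $\lesssim1$. Replacing it by its averages on intervals of length about $e^{-d}$ therefore changes it by $\lesssim e^{-d}$ in $|\cdot|_1$. Summing the standard deviations over these intervals gives $\|Y-EY\|^2\lesssim E|Y-EY|_1\lesssim e^{-d}$. Hence $\|H-\bar H\|^2\lesssim\bar\varepsilon$, and it is negligible in a damped model.

*Step 3: $\bar H$ is close to $H_*$.* By (7), (8) and (9) with $Z=1$, we have $\int|\bar p-Eg(H)|\lesssim\bar\varepsilon$. Taylor's formula and Step 2 then give $\int|\bar p-g(\bar H)|\lesssim\bar\varepsilon$. Since $\bar H-H_*=sR(\bar p-g_*)$, Lemma 1(b) applies with $\zeta=sR(\bar p-g(\bar H))$. It gives $\sup|\bar H-H_*|\lesssim\min(1,\bar\varepsilon)$, and all three claims follow. ∎

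## 5. The contribution of triangles

Let $A\le B$ be the two smallest among two copies of $\theta$ and the points of a Poisson process on $I$ with mean function $H_*$. The *reference system* consists of just three cities $x,y,z$, each having two stubs whose costs are an independent copy of $(A,B)$. For a subset $\sigma$ of the three links, let $\Phi_\sigma$ be the least cost of a cover whose links lie in $\sigma$. Define
$$T=\frac16\iint E\sum_\sigma(-1)^{3-|\sigma|}\Phi_\sigma\;dy\,dz .$$
The integrand vanishes unless the three cities are mutually adjacent, so $|T|\lesssim\varepsilon$. We first show that a few added cities behave as in this system.

**Lemma 5.** *In a damped model, let $Y$ be a set of at most three added cities at mutual distances at least $1/2$.*

*(a) Let $F_Y$ be the optimal cost for $Y$ alone, when each $y\in Y$ has two stubs of costs $A_y,B_y$, computed from the offers of $\mathcal P$. For all demands on $Y$, $E|F(\mathcal P+Y)-F(\mathcal P)-F_Y|$ is exponentially small.*

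*(b) Let $\Theta$ be a function of the lists of offers made by $\mathcal P$ to the points of $Y$, an offer equal to $\theta$ counting as absent. Suppose that $|\Theta|$ and its Lipschitz constant in each offer are $\lesssim1$. Then replacing the lists by independent Poisson processes with mean function $H_*-S$ changes $E\Theta$ by an exponentially small amount.*

*Proof.* (a) By Lemma 2(b), we may assume that no city of $\mathcal P$ lies in two of the balls $D_y$, and that none of these balls contains an adjacent pair of cities of $\mathcal P$. The links from $Y$ to $\mathcal P$ then end at distinct cities, at most six in number, and they close no triangle. Their only effect on $\mathcal P$ is to lower those cities' demands.

By telescoping, the resulting decrease in $F(\mathcal P)$ differs from the sum of their fields by boundedly many terms $J(v_{m-1},v_m)$. Each such term is computed with the demands of $v_1,\dots,v_{m-2}$ lowered, where $2\le m\le6$. Sum these terms over all tuples of cities in the balls. By Mecke's formula and Lemmas 3(a) and 2(c), the expected sum is exponentially small.

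(b) Keep each offer with probability $\alpha$, add Poisson offers with mean function $(1-\alpha)(H_*-S)$, and differentiate in $\alpha$. Let $\Theta_y(t)$ be the change in $\Theta$ when an offer $t$ is inserted in the list of $y$. By Mecke's formula, the derivative is
$$\sum_{y\in Y}E\int\Theta_y(t)\,d\big(H(y,t)-H_*(t)\big),$$
apart from two effects. The added city shifts the other offers, and it may make an offer to a second point of $Y$. These effects are exponentially small, by (8) and Lemma 2(b) respectively. Since $\Theta_y(\theta)=0$, integration by parts and Proposition 4 finish the proof. ∎

Part (a) has two consequences. First, $EJ(y,z)$ is exponentially small when $y\not\sim z$. Lemma 2(b) then gives
$$\iint_{D_x^2}\mathbf 1[y\not\sim z]\,EJ(y,z)\,dy\,dz\approx0.\tag{13}$$

Second, let $x,y,z$ be at mutual distances at least $1/2$, and add $y$, $z$ or both. Then

$(*)$ the expected absolute change in $f(v)$, integrated over $v\in D_x$, is exponentially small.

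To see this, apply (a) to $\{y,z,v\}$ when $v$ is adjacent to neither $y$ nor $z$. The remaining $v$ occupy an exponentially small volume.

**Proposition 6.** *Let $\Xi=E\Delta_x-2\theta+E\int G(H(x,t))\,dt$. Then $|\Xi|\lesssim\bar\varepsilon$. In a damped model, $\Xi\approx3s^2T$.*

*Proof.* Take $h(j)=\min(j,2)$. Then $h_0=G(H)$ and $E\int h_1\,dt=2\theta-E(A_x+B_x)$. So $\Xi=\Xi_1-\Xi_2$, where
$$\Xi_1=E(\Delta_x-A_x-B_x),\qquad\Xi_2=E\int(h_1-h_0)\,dt .$$
The first claim follows from (7), (8) and (9).

Suppose that the model is damped. Let $\triangle$ be the set of $(y,z)$ for which $x,y,z$ are mutually adjacent, with all three distances at least $1/2$. By Lemma 2(b), $\triangle$ has measure $\lesssim\varepsilon$, and triangles with a shorter side have negligible measure. Exponentially small errors in an integrand over $\triangle$ may therefore be dropped.

Consider $\Xi_1$. By (7) and (13), the event that $D_x$ contains no adjacent pair contributes negligibly. The expected number of ways to choose two different adjacent pairs in $D_x$ is $\lesssim\varepsilon^2+K_4(0)$. Hence
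$$\Xi_1\approx\frac{s^2}2\iint_\triangle E\big[(\Delta_x-A_x-B_x)(\mathcal P+y+z)\big]\,dy\,dz.\tag{14}$$

For $\Xi_2$, use (9) with $Z=1$. Let $\xi_y,\xi_z$ be the offer indicators when $y$ and $z$ are added singly, and $\xi_y',\xi_z'$ the indicators when both are added. By (13), we may retain in $N^y-N$ and $\Lambda^y-\Lambda$ only the contributions of points $z\in D_x\cap D_y$.

This lens has volume $K_2(x-y)$. Treating its contributions to first order therefore makes an expected error $O(K_2(x-y)^2)$, whose integral over $y$ is $O(K_4(0))$. A unit increase in $N$ changes $(\nabla h)_\alpha$ by $\alpha(\nabla^2h)_\alpha$, and its derivative in $\Lambda$ is $(1-\alpha)(\nabla^2h)_\alpha$. Mecke's formula in $z$, followed by $(*)$, gives
$$\Xi_2\approx s^2\int_0^1\!d\alpha\iint_\triangle\! dy\,dz\;E\!\int\!\big(\alpha\xi'_y+(1-\alpha)\xi_y\big)(\xi'_z-\xi_z)\,(\nabla^2h)_\alpha(N,\Lambda)\,dt.\tag{15}$$

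Proposition 4 lets us replace $\Lambda$ here by $H_*-S$. By Lemma 5(a) and $(*)$, the integrands in (14) and (15) are then, up to exponentially small errors, Lipschitz functions of the stubs of $x,y,z$ and of the offers made to them by $\mathcal P$. By Lemma 5(b), both may be evaluated in the reference system.

In that system, let $M(t)$ count the points below $t$ of the Poisson process attached to $x$. The last factor in (15) becomes $\nabla^2h(M(t))$, whatever $\alpha$ is. Integrating over $\alpha$ and symmetrizing in $y,z$, we get
$$\Xi\approx\frac{s^2}2\iint_\triangle E\Big[\Omega-\int(\xi'_y\xi'_z-\xi_y\xi_z)\nabla^2h(M)\,dt\Big]dy\,dz,$$
where $\Omega$ is the value of $\Delta_x-A_x-B_x$ in the presence of $y$ and $z$.

In their presence, $A_x+B_x=2\theta-\int h(M+\xi'_y+\xi'_z)\,dt$. For $i,j\in\{0,1\}$ we have
$$h(M+i+j)-h(M+i)-h(M+j)+h(M)=ij\,\nabla^2h(M).$$
Offers give the exact cost of adding $x$ whenever at least one of the three links is disallowed. Consequently
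$$\Phi_{xy,xz,yz}-\Phi_{xy,yz}-\Phi_{xz,yz}+\Phi_{yz}=\Omega-\int\xi'_y\xi'_z\nabla^2h(M)\,dt,$$
$$\Phi_{xy,xz}-\Phi_{xy}-\Phi_{xz}+\Phi_\varnothing=-\int\xi_y\xi_z\nabla^2h(M)\,dt .$$
The difference of these two lines is the alternating sum that defines $T$. ∎

Appendix B evaluates $T$.

**Lemma 7.** *For $\delta=\kappa$, we have $T=-(\lambda+o(1))d^{-1/2}\varepsilon$. The values of $T$ for $\theta=\theta_0$ and $\theta=\theta_0+1$ differ negligibly.*

## 6. Interpolating to the Euclidean model

Let $\varphi(s,\delta)=EF/n$. Increasing $s$ adds cities and removes stubs, so
$$\partial_s\varphi=E\Delta_x+s\int\bar p\,Rg_* .$$
Since $\bar H-H_*=sR(\bar p-g_*)$ and $R$ is symmetric, Taylor's formula gives
$$E\int G(H)=\int G(H_*)+s\int(\bar p-g_*)Rg_*+O(\|H-H_*\|^2).$$
When we combine these with the definition of $\Xi$, the unknown $\bar p$ cancels:
$$\partial_s\varphi=2\theta-\int G(H_*)+s\int g_*Rg_*+\Xi+O(\|H-H_*\|^2).$$

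Take $\delta=\kappa$ and integrate over $s$, starting from $\varphi=0$. For $s\ge\kappa^3$ the model is damped. For smaller $s$, Propositions 4 and 6 bound the contribution of the last two terms by
$$d^C\int_0^{\kappa^3}\varepsilon(s\kappa)^{-2/3}ds\lesssim\varepsilon\kappa^{1/3},$$
which is negligible. Thus $\varphi(1,\kappa)\approx\mathcal B(\theta,\kappa)+T$, where from now on $T$ is evaluated at $\delta=\kappa$.

Next keep $s=1$ and lower $\delta$ to $2^{-d}$. Here $\partial_\delta\varphi=-\int U\bar p$. Lemma 1(c) and Proposition 4 give
$$|\partial_\delta(\varphi-\mathcal B)|=\Big|\int U(\bar p-g_*)\Big|\lesssim\varepsilon\delta^{-2/3}.$$
The integral of this is again $\lesssim\varepsilon\kappa^{1/3}$. Also $|\mathcal B(\theta,2^{-d})-\mathcal B(\theta,0)|\lesssim2^{-d}$. For both values of $\theta$, Lemma 1(c) now gives
$$\varphi(1,2^{-d})\approx d\big(\omega_d^{1/d}\beta_{RL}(d)-1\big)+T.\tag{16}$$

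## 7. From covers to tours

Take $s=1$, $\delta=2^{-d}$ and $\theta=\theta_0+1$, and let $L$ be the optimal tour length through $\mathcal P$. A tour on at least four cities contains no triangle, and each of its links of cost above $2\theta$ can be traded for two penalties. Therefore
$$L\ge|\mathcal P|+F/d\qquad\text{when }|\mathcal P|\ge4.\tag{17}$$
For the converse, we show that the optimal cover has few defects.

*Stubs and penalties.* The expected number of stubs is at most $3d\,2^{-d}n$. The number of penalties is at most the decrease in $F$ when $\theta$ is lowered to $\theta_0$. (Links and stubs that cease to be allowed can be traded for penalties at no loss.) By (16) and Lemma 7, its expectation per unit volume is negligible.

*Short cycles.* There are no triangles. The expected number of cycles of length $k$ is at most $nK_k(0)$, which is negligible per unit volume for $4\le k\le22$.

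*Long cycles.* A longer cycle contains a path of 21 links between two cities $x\ne y$. Delete the interior cities of this path, and give $x$ and $y$ demand one. What remains of the cover is optimal for this reduced problem, because restoring the path to any competing cover creates no triangle. It contains a path from $x$ to $y$.

Let $\mathcal E_y$ be the event that the optimal cover of $\mathcal P+x+y$, with demand one at $x$ and $y$, joins them by a path. By Mecke's formula, the expected number of long cycles is at most
$$n\|K_{21}\|_\infty\int P(\mathcal E_y)\,dy .$$

On $\mathcal E_y$, the city $y$ prefers a link to all its stubs, so none of them costs less than $-d-\theta$. Restore its demand to two, and give it an extra stub with cost in $[-2d,-2d+1]$. By (5) this stub is used, and the links of the cover are unchanged. The stub thus lies at the far end of the path that starts at $x$. In the optimal cover of $\mathcal P+x$, with demand one at $x$, at most one used stub has this property. Mecke's formula gives $\delta\int P(\mathcal E_y)\,dy\le1$. By Lemma 2(a), the density of long cycles is $\lesssim(4e/21)^{d/2}$, which is negligible.

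*Patching.* Let $\mathcal Q$ consist of the cities with fewer than two links, together with one city from each cycle. We have shown that $E|\mathcal Q|\le\eta n$ with $\eta$ negligible, and we may assume $\eta\ge2^{-d}$.

Any $m$ points in the unit cube have a tour of length at most $dm^{1-1/d}+C_dm^{1-1/(d-1)}$, with $C_d$ depending only on $d$ (Karp & Steele 1985). Our torus has side at most $n^{1/d}$. By Jensen's inequality, $\mathcal Q$ has a tour of expected length at most $2d\eta n+o(n)$.

Take the links of the cover, this tour, and a matching of the odd-degree cities that is no longer than this tour. Their union is connected and Eulerian, and shortcutting it gives a tour of $\mathcal P$. The links of the cover have total length at most $|\mathcal P|+F/d+2\,\#\{\text{stubs}\}$. Together with (17), this gives
$$EL/n=1+\varphi(1,2^{-d})/d+\text{negligible}+o(1)\qquad(n\to\infty).$$

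The torus and the cube have the same limiting constant (Jaillet 1993), so $EL/n\to\omega_d^{1/d}\beta_E(d)$. By (16),
$$\omega_d^{1/d}\big(\beta_E(d)-\beta_{RL}(d)\big)\approx T/d .$$
Lemmas 1(c) and 7 now give (2). Finally, Stirling's formula gives $\omega_d^{-1/d}=\sqrt{d/2\pi e}\,(\pi d)^{1/2d}(1+O(d^{-2}))$, and (1) follows from Lemma 1(c). This proves the Theorem. ∎

## 8. Conclusion

At large $d$, the random link approximation overestimates the Euclidean tour length, and a system of three cities determines the leading error. The sign agrees with the values reported by Percus (1997) at $d=2$, namely $0.7120$ against $0.7251$. Our error bounds, however, say nothing about small $d$, and they do not address finite size corrections in $N$.

We expect the next correction to come from quadrilaterals, and to be of order $(16/27)^{d/2}$ up to a power of $d$. We have not proved this.

## Appendix A. The cavity equation

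We prove Lemma 1. A solution of (3) exists by Schauder's theorem, since $R$ is compact on the continuous functions on $I$.

*A lower bound.* Let $H$ be as in (b). We may assume $\sup|\zeta|\le1/d$, since otherwise (b) is trivial. Then $H=\delta U+Rp+\zeta$, with $p=sg(H)+(1-s)g_*$.

If $Rp(0)\le1/2$, then $H\le1$ for $t\le0$, and so $Rg(H)(0)\ge g(1)>1/2$. For $H=H_*$ this is a contradiction, so $Rg_*(0)>1/2$. It is therefore a contradiction for every $H$. Comparing $\rho(t+t')$ with $\rho(t')$, we get
$$Rp(t)\ge\tfrac12\big(1+t/(d+\theta)\big)^{d-1}\qquad(0\le t\le\theta).\tag{18}$$
In particular $H,H_*\ge e^t/3$ on $[0,\theta]$.

*Stability.* For $c\le2\theta$,
$$|\rho(c)-e^c|\le C(1+c^2)e^c/d.\tag{19}$$
Let $w=g(H)-g_*$. Since $g$ is decreasing,
$$X:=\int|w||H-H_*|=-s\int wRw-\int w\zeta .$$
The lower bound gives $|w|\le C\exp(-e^t/4)|H-H_*|$. By Cauchy–Schwarz, $\big(\int(1+t^2)e^t|w|\big)^2\le CX$. The kernel $e^{t+t'}$ is positive semidefinite, so (19) yields $X\le CX/d+\int|w\zeta|$.

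As $\int w^2\le X$, we obtain $\|w\|_2\le2\|\zeta\|_2$. Substituting in $H-H_*=sRw+\zeta$ proves (b), and hence uniqueness.

*Asymptotics.* By (19), $Rg_*=ae^t+O((1+t^2)e^t/d)$, where $a=\int e^tg_*$ is bounded above and away from zero. Inserting this into the definition of $a$ gives $a=2/a+O(1/d)$, which proves (a).

For $\delta=0$, we may therefore use $H_*=\sqrt2e^t$ in (4), at a cost $O(1/d)$. Let $\Gamma_1<\Gamma_2$ be the first two points of a unit Poisson process on the half-line. The first two terms of (4) become $E\ln(\Gamma_1\Gamma_2/2)=1-2\gamma-\ln2$. The last becomes $\frac12\int_0^\infty g=1$.

By (b), $H_*$ is Lipschitz in $\delta$. The first variation of (4) is $-\int g_*\,dH_*+\int g_*R\,dg_*$, which by (3) equals $-d\delta\int Ug_*$.

*Removing the penalty.* Let $\delta=0$, and now allow any $\theta\ge\theta_0$. In Wästlund's description, offers $t=c-f$ arrive with intensity $dH_*$ and are accepted with probability $g_*(t)$. The number of penalties per city is therefore $\eta_\theta=2-G(H_*(\theta))$.

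Write $c=2(c-f)+(f+f'-c)+(f-f')$. The last term averages to zero, so the link cost per city is $\int t\,dG(H_*)+\frac12\int g_*Rg_*$. Adding $\theta\eta_\theta$ and integrating by parts shows that the optimal cost per city is $\mathcal B(\theta,0)$. By optimality,
$$0\le\mathcal B(\theta+1,0)-\mathcal B(\theta,0)\le\eta_\theta\le2g_*(\theta).$$

The proof of (18) applies to $H_*$ for every $\theta\ge\theta_0$, and gives $H_*(\theta)\ge d^2/3$. Also $H_*(\theta)\ge g_*(\theta)V(2\theta)$ and $Hg(H)\le1$, so $g_*(\theta)\le V(2\theta)^{-1/2}$. Use the first bound for $\theta\le d$ and the second for $\theta>d$. The increments of $\mathcal B$ then sum to $\lesssim3^{-d/2}$, and $\theta\eta_\theta\to0$. The length per city is $1-\eta_\theta/2+(\mathcal B-\theta\eta_\theta)/d$, so letting $\theta\to\infty$ completes (c). ∎

## Appendix B. The triangle integral

We prove Lemma 7. Realize $(A,B)$ by applying the inverse of $H_*$ to $(\Gamma_1,\Gamma_2)$ and truncating at $\theta$.

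*Dependence on $\theta$.* By Lemma 1(a), the solution for $\theta_0+1$ satisfies the equation for $\theta_0$ with an error $\lesssim e^{-d^2/4}$. By Lemma 1(b), the two versions of $(A,B)$ differ by $\lesssim e^{-d^2/4}$ in mean. Each $\Phi_\sigma$ is Lipschitz in the stub costs and depends on $\theta$ only through them. This proves the second claim.

*The measure on triangles.* Let the triangle have sides $r_i=1+c_i/d$ and angles $\phi_i$. The angle between two random directions has density $k_d\sin^{d-2}\phi$, where $k_d\sim\sqrt{d/2\pi}$. By the cosine and sine rules, $dy\,dz$ induces the measure
$$\frac{k_d}{d}\prod_{i=1}^3r_i^{2d/3-1}(\sin\phi_i)^{d/3-1}\,dc_i .$$
The product of the sines is largest for the equilateral triangle. For fixed $c_i$, it is within a factor $1-O(d^{-2})$ of that maximum. The density is therefore asymptotic to
$$\frac{8\,\varepsilon}{3\sqrt{6\pi d}}\prod_ie^{2c_i/3},\tag{20}$$
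and is everywhere at most a constant times this expression.

*The integrand.* Number the cities so that link $i$ is opposite city $i$, and let $\{i,j,k\}=\{1,2,3\}$. Using link $i$ alone gains $t_i=B_j+B_k-c_i$. Using links $i$ and $j$ gains $t_i+t_j-a_k$, where $a_k=B_k-A_k$. Using all three is forbidden.

If some $t_i\le0$, that link is useless and the alternating sum vanishes. Otherwise put $m_k=\min(t_i,t_j,a_k)$. The best gain from links $i$ and $j$ is $t_i+t_j-m_k$, and so
$$\sum_\sigma(-1)^{3-|\sigma|}\Phi_\sigma=\min_k(t_k+m_k)-\sum_km_k.\tag{21}$$

In the variables $t_i$, the product in (20) is $\prod e^{4B_i/3}e^{-2t_i/3}$. By Lemma 1(a), $(e^A,e^B)\to(\Gamma_1,\Gamma_2)/\sqrt2$ and $e^B\le1+3\Gamma_2$. Since (21) is $O(\sum t_i)$, dominated convergence applies. In the limit, the $a_k$ are exponential with rate 1 and independent of the $B_k$, and $Ee^{4B/3}=2^{-2/3}\Gamma(10/3)$. Hence
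$$\frac{\sqrt d\;T}{\varepsilon}\longrightarrow\frac16\cdot\frac8{3\sqrt{6\pi}}\cdot\frac{\Gamma(10/3)^3}4\cdot\Big(\frac32\Big)^3\,E\Big[\min_k(t_k+m_k)-\sum_km_k\Big],$$
where the $t_i$ are now independent exponentials with rate $2/3$.

*The expectation.* Each $m_k$ is exponential with rate $7/3$, so $E\sum m_k=9/7$. Writing $t_{(1)}<t_{(2)}$ for the two smallest $t_i$, we have
$$\min_k(t_k+m_k)=\min\big(t_{(1)}+t_{(2)},\ \min_k(t_k+a_k)\big).$$

Regard the $t_k$ as arrival times. Arrival $k$ starts a clock of duration $a_k$. The second arrival also starts a clock of duration $t_{(1)}$, which is exponential with rate 2 and independent of the later gaps. We want the mean time at which a clock first rings.

The first arrival has mean $1/2$. After one, two and three arrivals, the total ringing rates are $1$, $4$ and $5$, and the rates of a further arrival are $4/3$, $2/3$ and $0$. The mean time is therefore
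$$\frac12+\frac37\Big[1+\frac43\cdot\frac3{14}\Big(1+\frac23\cdot\frac15\Big)\Big]=\frac{523}{490}.$$
The expectation of (21) is $523/490-9/7=-107/490$, and the limit above equals $-\lambda$. ∎

## References

Barbour, A. D. & Brown, T. C. (1992). Stein's method and point process approximation. *Stochastic Process. Appl.* **43**, 9–31.

Beardwood, J., Halton, J. H. & Hammersley, J. M. (1959). The shortest path through many points. *Proc. Cambridge Philos. Soc.* **55**, 299–327.

Cerf, N. J., Boutet de Monvel, J., Bohigas, O., Martin, O. C. & Percus, A. G. (1997). The random link approximation for the Euclidean traveling salesman problem. *J. Phys. I France* **7**, 117–136.

Chen, L. H. Y. (1975). Poisson approximation for dependent trials. *Ann. Probab.* **3**, 534–545.

Franz, S. & Leone, M. (2003). Replica bounds for optimization problems and diluted spin systems. *J. Stat. Phys.* **111**, 535–564.

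Frieze, A. (2004). On random symmetric travelling salesman problems. *Math. Oper. Res.* **29**, 878–890.

Guerra, F. (2001). Sum rules for the free energy in the mean field spin glass model. *Fields Inst. Commun.* **30**, 161–170.

Houdayer, J., Boutet de Monvel, J. H. & Martin, O. C. (1998). Comparing mean field and Euclidean matching problems. *Eur. Phys. J. B* **6**, 383–393.

Jaillet, P. (1993). Cube versus torus models and the Euclidean minimum spanning tree constant. *Ann. Appl. Probab.* **3**, 582–592.

Karp, R. M. & Steele, J. M. (1985). Probabilistic analysis of heuristics. In *The Traveling Salesman Problem*, Wiley, 181–205.

Kobayashi, Y. (2014). Triangle-free 2-matchings and M-concave functions on jump systems. *Discrete Appl. Math.* **175**, 35–42.

Krauth, W. & Mézard, M. (1989). The cavity method and the travelling-salesman problem. *Europhys. Lett.* **8**, 213–218.

Last, G. & Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

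Lucibello, C., Parisi, G. & Sicuro, G. (2017). One-loop diagrams in the random Euclidean matching problem. *Phys. Rev. E* **95**, 012302.

Mézard, M. & Parisi, G. (1986). Mean-field equations for the matching and the travelling salesman problems. *Europhys. Lett.* **2**, 913–918.

Mézard, M. & Parisi, G. (1988). The Euclidean matching problem. *J. Phys. France* **49**, 2019–2025.

Penrose, M. D. (1996). The random minimal spanning tree in high dimensions. *Ann. Probab.* **24**, 1903–1925.

Percus, A. G. (1997). *The Traveling Salesman and Related Stochastic Problems*. PhD thesis, Université Paris 6. arXiv:cond-mat/9803104.

Percus, A. G. & Martin, O. C. (1996). Finite size and dimensional dependence in the Euclidean traveling salesman problem. *Phys. Rev. Lett.* **76**, 1188–1191.

Rhee, W. T. (1992). On the travelling salesperson problem in many dimensions. *Random Structures Algorithms* **3**, 227–233.

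Vecer, J. (2026). Frieze's $\zeta(3)$ and the Avram–Bertsimas constant under Haar conjugation. arXiv:2611.31583.

Wästlund, J. (2009). Replica symmetry and combinatorial optimization. arXiv:0908.1920.

Wästlund, J. (2010). The mean field traveling salesman and related problems. *Acta Math.* **204**, 91–150.
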